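\documentclass{amsart}
\usepackage{amssymb,bbm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title[Community detection via absorbing quantum walks]{Absorbing Quantum Walks Give Bayes-Optimal Community Detection at Bounded Degree Above an Explicit Label Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\sgn}{Sgn}
\DeclareMathOperator{\cut}{cut}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{abstract}
Fraiman and Nisenzon classify the nodes of a partially labeled stochastic block model by making the revealed nodes absorbing states of a random walk. They obtain the optimal error exponent at logarithmic degree and ask about bounded degree, where optimal classification is governed by the nonlinear recursion of belief propagation. We show that this recursion is solved exactly by a quantum walk with absorbing states. Take two balanced communities, edge probabilities $a/n$ and $b/n$ with $a>b>0$ fixed, and a fraction $\delta$ of revealed labels. The walk is a product $T$ of one elementary matrix per edge, in random order. If $\delta>1-(1-\sqrt{b/a})^2/(1+\sqrt{b/a})$, then the diagonal of $T(I+T)^{-1}$ equals the posterior probability of the positive community, up to $o(1)$, at all but $o(n)$ unrevealed nodes. One matrix inversion, with no refinement step, then attains the Bayes risk asymptotically. The condition depends only on $b/a$, so it allows any constant degree, and it allows any $\delta>0$ once $a/b$ is large. We also show that if $\delta<(a+b)/(2a)$ and the degree is large, then no classifier whose decisions are settled by a finite neighborhood is Bayes optimal. The two ranges overlap when $a/b\ge 18$.
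\end{abstract}

\maketitle

\section{Introduction}
%========================================
Community detection asks for a hidden partition of the nodes of a network, given its edges. The usual benchmark is the stochastic block model (SBM) of Holland, Laskey, and Leinhardt~\cite{HLL}. In its simplest form, $n$ nodes are split into two equal groups, and two nodes are joined with probability $p$ if they are in the same group and $q$ otherwise. In the semi-supervised problem, the labels of a fraction $\delta$ of the nodes are also observed.

A recurring question is whether linear algebra alone classifies as well as any method can. In the connected regime, where $p$ and $q$ have order $\log n/n$, it does so at the level of the error exponent~\cite{AFWZ}. Fraiman and Nisenzon~\cite{FN} gave a semi-supervised method of this kind. They let the revealed nodes of one community at a time absorb a random walk, and they combine the two quasi-stationary distributions with a vote among revealed neighbors. They report good experimental results at bounded degree and leave that regime open.

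When $p=a/n$ and $q=b/n$, every method errs on a positive fraction of the nodes, and the benchmark is the Bayes risk itself. The graph is locally a tree. On a tree, the likelihood ratio $R_u$ of a node is obtained from those of its children by belief propagation (BP),
\begin{equation}\label{eq:bp}
R_u=\prod_{v\text{ child of }u}\frac{aR_v+b}{bR_v+a}.
\end{equation}
The standard spectral methods for sparse graphs come from linearizing \eqref{eq:bp}, and they are observed to lose accuracy as a result~\cite{Redemption}.

There is another way to pass from \eqref{eq:bp} to linear algebra. Each factor is a M\"obius function of $R_v$, as arises when one unknown is eliminated from a linear system. A product over children is what a wave accumulates when it is reflected by each child in turn. This suggests keeping the absorbing states of~\cite{FN} but replacing transition probabilities by amplitudes.

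In this paper we construct such a walk and show that it solves \eqref{eq:bp} exactly on every finite tree. On the SBM the wave also travels around cycles, and this produces terms that do not belong to the posterior. Our main theorem says that these terms are negligible at typical nodes when $\delta$ exceeds an explicit function of $b/a$. In that range, a single matrix inverse gives the posterior of almost every node.

\subsection{Related results}\label{sec:related}
%========================================
In the connected regime, Abbe, Fan, Wang, and Zhong~\cite{AFWZ} proved that the second eigenvector of the adjacency matrix attains the optimal exponent without a clean-up phase. Gaudio and Joshi~\cite{GJ} gave single-step spectral algorithms for exact recovery with side information.

At bounded degree, the non-backtracking matrix~\cite{Redemption,BLM} and the Bethe Hessian~\cite{SKZ,DM} detect communities down to the Kesten--Stigum threshold. Cai, Liang, and Rakhlin~\cite{CLR} analyzed linearized BP with revealed labels. These works do not attain the Bayes risk. Mossel, Neeman, and Sly~\cite{MNS16} attain it at large signal-to-noise ratio by refining an initial partition with BP, and the recent robust algorithm of Hopkins et al.~\cite{HHMRS} also uses BP for this purpose.

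With side information, Zhang, Moore, and Zdeborov\'a~\cite{ZMZ} studied BP by the cavity method. Mossel and Xu~\cite{MX} proved its optimality in several regimes. The uniqueness theorem of Yu and Polyanskiy~\cite{YP} gives optimality for all parameters of the symmetric two-community model. Thus the Bayes risk was already known to be attainable. What is new here is that it can be attained by a rational function of one explicit matrix.

Our construction borrows from statistical mechanics. Planar Ising models have been expressed by determinants since Kac and Ward~\cite{KW}, and Merz and Chalker~\cite{MC} represent disordered ones as scattering networks. Our identity on forests is an instance of this free-fermion mechanism. Determinants of the form $\det(I+\prod_iB_i)$ are basic to fermionic Monte Carlo~\cite{BSS}. Cancelling cycles by random signs is the idea of Godsil and Gutman~\cite{GG}. The proof uses space-time loops like those of T\'oth~\cite{Toth} and Ueltschi~\cite{Ueltschi}, fractional moments in the spirit of Aizenman and Molchanov~\cite{AM}, and the exchange of two samples on a cluster of disagreement~\cite{vdB}.

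\subsection{Our contributions}
%========================================
We consider two balanced communities, fixed $a>b>0$, and noise-free revealed labels. We define a matrix $T$, indexed by the unrevealed nodes, in which each edge contributes a rotation or a scaling determined by $p$ and $q$. On any graph, the principal minors of $T$, averaged over auxiliary phases, are the Ising weights that define the posterior. On a forest no averaging is needed (Theorem~\ref{th:identity}).

Our main result removes the averaging on the SBM (Theorem~\ref{th:main}). Suppose that
\begin{equation}\label{eq:condition}
\delta>\delta_*:=1-\frac{(1-\sqrt{b/a})^2}{1+\sqrt{b/a}}.
\end{equation}
Then, near a typical node, the posterior is asymptotically determinantal with kernel $K=T(I+T)^{-1}$. In particular, thresholding the diagonal of $K$ attains the Bayes risk up to $o(1)$. We know of no earlier single-step spectral method that does so at bounded degree. Note that $\delta_*<\min(1,3\sqrt{b/a})$, and that the mean degree of the unrevealed subgraph may be an arbitrarily large constant. We do not prove optimality for $\delta\le\delta_*$.

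Finally, we show that for $\delta<(a+b)/(2a)$ and large degree, no classifier whose decisions are settled by a finite neighborhood is optimal (Theorem~\ref{th:classical}). Ties aside, this covers the absorption probabilities of classical walks that stop almost surely, whatever memory they use. For example, both theorems apply when $a/b=100$, $a$ is large and $0.27\le\delta\le0.5$.

Section~\ref{sec:main} defines the estimator and derives the three theorems from lemmas. Section~\ref{sec:proofs} proves the lemmas. Section~\ref{sec:discussion} discusses the limits of the method.

\section{Main Results}\label{sec:main}
%========================================
\subsection{Setup and Notation}
%========================================
Fix $a>b>0$ and $\delta\in(0,1)$. We ignore the rounding of $n/2$ and $\delta n/2$. The model is that of~\cite{FN}, with a uniform prior.

\begin{definition}[Partially labeled SBM]
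Split $\V=[n]$ uniformly at random into communities $\C_+,\C_-$ of size $n/2$, and let $\sigma=\pm1$ on $\C_\pm$. Choose uniform \emph{revealed sets} $\R_\pm\subset\C_\pm$ of size $\delta n/2$. Let $\ell=\pm1$ on $\R_\pm$ and $\ell=0$ on the \emph{unrevealed set} $\U=\V\setminus(\R_+\cup\R_-)$. Join each pair independently, with probability $p=a/n$ within a community and $q=b/n$ across. We observe $\ell$ and the adjacency matrix $A$.
\end{definition}

\begin{definition}[Error rate and Bayes risk]
For an estimator $\hat\sigma:\U\to\{\pm1\}$ based on $(A,\ell)$ and independent randomness, let
\[
r(\hat\sigma)=\frac1{|\U|}\sum_{u\in\U}\Ind{\hat\sigma(u)\ne\sigma(u)},
\qquad r_n^*=\inf_{\hat\sigma}\E[r(\hat\sigma)].
\]
\end{definition}

Write $\U_+=\U\cap\C_+$ and
\[
\eps=\frac{q(1-p)}{p(1-q)}=\frac ba+o(1),\qquad \tau=\sqrt{1-\eps^2}.
\]
For $S\subset\U$, let $\cut(S)$ count the edges between $S\cup\R_+$ and its complement, and put
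\[
W(S)=\eps^{\cut(S)-\cut(\emptyset)},\qquad Z=\sum_{S\subset\U}W(S).
\]
All balanced partitions have the same number of pairs within communities, so Bayes' rule gives
\begin{equation}\label{eq:posterior}
\Prob{\U_+=S\mid A,\ell}\ \propto\ W(S)\,\Ind{|S|=|\U|/2}.
\end{equation}

\begin{definition}[Absorbing quantum walk]
Give each edge $e$ a uniform time $t_e\in(0,1)$ and a uniform phase $\omega_e$ on the complex unit circle, all independent. Let $T_e$ be the $\U\times\U$ identity matrix, changed as follows.
\begin{itemize}
\item If $e=uv$ with $u<v$ both unrevealed, the block with rows and columns $u,v$ is
\[
\begin{pmatrix}\eps&\tau\omega_e\\-\tau\bar\omega_e&\eps\end{pmatrix}.
\]
\item If $e=uv$ with $u$ unrevealed and $v$ revealed, then $T_e(u,u)=\eps^{-\ell(v)}$.
\end{itemize}
The \emph{walk matrix} $T$ is the product of the $T_e$ in order of increasing time.
\end{definition}

The $2\times2$ block is unitary with determinant one. A wave at $u$ stays with amplitude $\eps$ and crosses the edge with amplitude of modulus $\tau$. A node of $\R_-$ absorbs the part that crosses, which leaves the factor $\eps$. A node of $\R_+$ does the same to the time-reversed walk, which gives the factor $\eps^{-1}$.

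\begin{definition}[Quantum walk score]
Let $K=T(I+T)^{-1}$. The score and the estimator at $u\in\U$ are
\[
M(u)=2\operatorname{Re}K(u,u)-1,\qquad \hat\sigma_T(u)=\sgn(M(u)),
\]
with ties broken arbitrarily.
\end{definition}

For a matrix $B$ we write $B_S$ for the principal submatrix on $S$, with $\det B_\emptyset=1$. If $I+T$ is invertible and $D=\operatorname{diag}(z_u)$, then $\det(I+T(I+D))=\det(I+T)\det(I+KD)$. Comparing the coefficients of $\prod_{u\in J}z_u$ gives the standard identity
\begin{equation}\label{eq:minors}
\det(I+T)\,\det K_J=\sum_{S\supset J}\det T_S .
\end{equation}

\subsection{The posterior weights as determinants}
%========================================
The first result is algebraic and has no restriction on $\delta$.

\begin{theorem}\label{th:identity}
For every partially labeled graph, every choice of distinct times and every $S\subset\U$, the average of $\det T_S$ over the phases is $W(S)$. In particular, $I+T$ is almost surely invertible. If $\U$ induces a forest, then $\det T_S=W(S)$ for all phases, and
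\[
\det K_J=\frac1Z\sum_{S\supset J}W(S)\qquad\text{for all }J\subset\U.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:histories} writes $\det T_S$ as a sum over periodic histories of particles that hop along edges. The history without hops contributes $W(S)$. Any other contributes a multiple of $\prod_e\omega_e^{\pm1}$, taken over its hop edges, and so has mean zero. Hence $\det(I+T)=\sum_S\det T_S$ is a trigonometric polynomial with mean $Z>0$, and it vanishes only on a null set.

By periodicity, each node is entered as often as it is left. So a nonempty set of hop edges has all degrees even and contains a cycle in $\U$. On a forest there are therefore no hops, and \eqref{eq:minors} gives the last claim.
\end{proof}

\begin{remark}
On a tree, $K(u,u)/(1-K(u,u))$ is thus the ratio $R_u$ of \eqref{eq:bp}. Applying Theorem~\ref{th:identity} to a separate ball around each node would merely restate BP. The next theorem concerns one matrix for the whole graph, with all of its cycles.
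\end{remark}

\subsection{Performance of the quantum walk method}
%========================================

\begin{theorem}\label{th:main}
Fix $a>b>0$ and $\delta\in(\delta_*,1)$, with $\delta_*$ as in \eqref{eq:condition}. Let $u$ be a uniform unrevealed node, fix $k\ge0$, and let $B$ be the set of unrevealed nodes within distance $k$ of $u$. Then, as $n\to\infty$,
\[
\max_{J\subset B}\bigl|\det K_J-\Prob{J\subset\C_+\mid A,\ell}\bigr|\longrightarrow0
\]
in probability. Consequently,
\[
\E[r(\hat\sigma_T)]=r_n^*+o(1).
\]
\end{theorem}

\begin{proof}
Let $w(X)$ be the weight of the history $X$ in Lemma~\ref{lem:histories}, and let $H=\sum_X|w(X)|$. By that lemma and \eqref{eq:minors},
\begin{multline*}
\det K_J-\Prob{J\subset\C_+\mid A,\ell}\\
=\frac{H}{\det(I+T)}\cdot\frac1H\sum_Xw(X)\Bigl(\Ind{J\subset X(0)}-\Prob{J\subset\C_+\mid A,\ell}\Bigr).
\end{multline*}
The first factor is bounded in probability by Lemma~\ref{lem:det}. The second tends to zero in probability, uniformly over $J\subset B$, by Lemma~\ref{lem:swap}. This proves the first claim.

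Let $m(u)=\E[\sigma(u)\mid A,\ell]$. Taking $J=\{u\}$ gives $M(u)-m(u)\to0$ in probability. The Bayes estimator is $\sgn(m)$, so
\[
\E[r(\hat\sigma_T)]-r_n^*
=\E\bigl[|m(u)|\,\Ind{\hat\sigma_T(u)m(u)<0}\bigr]
\le\E\bigl[\min(1,|M(u)-m(u)|)\bigr]\to0.\qedhere
\]
\end{proof}

\subsection{Lower bound for classical absorbing walks}
%========================================
Let $\mathcal T$ be the following random tree. The root is unrevealed and has a uniform label. Each node has Poisson$(a/2)$ children with its own label and Poisson$(b/2)$ with the other, and each node other than the root is revealed with probability $\delta$. By the usual exploration argument (see~\cite{MNS15}), the ball of fixed radius around a uniform unrevealed node, with its true and revealed labels, converges in total variation to the corresponding ball of $\mathcal T$.

\begin{definition}[Finitary estimator]
An estimator $\hat\sigma$ is \emph{finitary} if for each $k$ there is a rule, not depending on $n$, that sees the partially labeled ball of radius $k$ around $u$ and either abstains or outputs $\hat\sigma(u)$, and the probability that it abstains on $\mathcal T$ tends to zero as $k\to\infty$.
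\end{definition}

For example, start at $u$ a random walk with local transition rules and any amount of memory, which stops with a verdict $+$ or $-$, and choose the likelier verdict. Label propagation~\cite{ZGL} has this form. Suppose that on $\mathcal T$ the walk stops almost surely, and that ties either have probability zero or can be recognized and resolved from a finite ball. Then the estimator is finitary, because the chance of leaving a large ball before stopping is eventually smaller than the margin between the verdicts.

\begin{theorem}\label{th:classical}
Fix the ratio $b/a\in(0,1)$ and $0<\delta<(a+b)/(2a)$. If $a$ is large enough, then every finitary estimator satisfies
\[
\liminf_{n\to\infty}\bigl(\E[r(\hat\sigma)]-r_n^*\bigr)>0.
\]
\end{theorem}

\begin{proof}
Choose $k$ so that the rule of radius $k$ abstains on $\mathcal T$ with probability at most $1/2$. By Lemma~\ref{lem:tree}, with probability at least $1/4$ the rule gives an output and the root is good, in the sense of that lemma. Given this, there is a positive probability that all nodes at depth $k+1$ are revealed and have the label opposite to the output. Call the resulting event $F$.

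The event $F$ depends only on the observed ball of radius $k+1$. On $F$, Lemma~\ref{lem:tree} shows that the output is wrong with conditional probability greater than $1/2$, given that ball. Reversing the output on $F$ therefore lowers the error on $\mathcal T$ by some $c>0$. By local convergence, the same change lowers $\E[r(\hat\sigma)]$ by $c+o(1)$, and the modified estimator has risk at least $r_n^*$.
\end{proof}

With $x=\sqrt{b/a}$, the inequality $\delta_*<(a+b)/(2a)$ reduces to $x^2+4x<1$. This holds whenever $a/b\ge18$.

\section{Proofs}\label{sec:proofs}
%========================================
\subsection{Histories}
%========================================
We regard time as a point of the circle $\TT=\mathbb R/\mathbb Z$. A \emph{history} is a family $X=(X(t))_{t\in\TT}$ of subsets of $\U$ that is constant between edge times. At time $t_e$ it either stays the same or \emph{hops}: one unrevealed endpoint of $e$ leaves the set and the other, also unrevealed, enters it. We call the nodes of $X(t)\cup\R_+$ \emph{occupied}. Let $\cut(X)$ count the edges $e$ that are not hops and have exactly one occupied endpoint at time $t_e$. For a constant history this agrees with the earlier definition.

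\begin{lemma}\label{lem:histories}
We have $\det T_S=\sum_{X:X(0)=S}w(X)$, where
\[
w(X)=\pm\,\eps^{\cut(X)-\cut(\emptyset)}\prod_{\text{hops }e}\tau\omega_e^{\pm1}.
\]
The constant history $S$ has weight $W(S)$. If no hop of $X$ has an endpoint in $D\subset\U$, then $X\triangle D=(X(t)\triangle D)_t$ is a history and
\begin{equation}\label{eq:flip}
w(X\triangle D)=\eps^{\cut(X\triangle D)-\cut(X)}\,w(X).
\end{equation}
\end{lemma}

\begin{proof}
List the edges in time order as $e_1,\dots,e_m$. By the Cauchy--Binet formula, $\det T_S$ is the sum, over sequences $S=S_0,S_1,\dots,S_m=S$, of the product of the minors of $T_{e_i}$ with rows $S_{i-1}$ and columns $S_i$. Such a minor vanishes unless $S_i=S_{i-1}$ or the step is a hop along $e_i$. Define $w(X)$ as this product.

Let $e=uv$ have both endpoints unrevealed. Without a hop, the minor is $1$, $\eps$ or $\eps^2+\tau^2=1$ when zero, one or two endpoints are occupied. For a hop from $u$ to $v$ it is $(-1)^jT_e(u,v)$, where $j$ counts the elements of the current set with index strictly between $u$ and $v$. If instead $v$ is revealed, the minor is $\eps^{-\ell(v)}$ when $u$ is occupied and $1$ otherwise. These values give the formula for $w(X)$, with a positive sign when there are no hops.

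For \eqref{eq:flip}, only the sign needs checking. Complementing one node $x\in D$ changes the sign of each hop whose endpoints lie on opposite sides of the index $x$. These are exactly the hops that change the number of elements of $X(t)$ below $x$, each by $\pm1$. By periodicity there is an even number of them.
\end{proof}

\subsection{Contours}
%========================================
We compare histories with a reference set $S\subset\U$, which is $\U_+$ unless stated otherwise. Call the nodes of $S\cup\R_+$ positive and the others negative. Put $\kappa_e=\eps$ if the endpoints of $e$ have the same sign, and $\kappa_e=\eps^{-1}$ otherwise.

Attach to each $u\in\U$ the circle $\{u\}\times\TT$, directed forward in time if $u$ is negative and backward if $u$ is positive. The times of the edges at $u$ cut this circle into directed \emph{segments}. Each edge at $u$ has an incoming and an outgoing segment there, which coincide if $u$ has degree one.

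A \emph{contour} is a cyclic sequence of distinct segments with the following properties. The incoming segment of $e=uv$ at $u$ is followed either by the outgoing segment of $e$ at $u$, in which case the contour \emph{passes} $e$, or by the outgoing segment of $e$ at $v\in\U$, in which case it \emph{crosses} $e$. An edge that is met twice must be crossed both times. The circle of an isolated node also counts as a contour.

The \emph{size} $|\gamma|$ of a contour is the number of distinct edges it meets, so it visits at most $|\gamma|+1$ nodes. Its \emph{weight} is
\[
g(\gamma)=\prod_{e\text{ passed}}\kappa_e\prod_{e\text{ crossed exactly once}}\max(1,\kappa_e).
\]

A contour is a \emph{loop} if it crosses some edge exactly once, and a \emph{droplet} otherwise. The edges that a loop crosses exactly once form a subgraph with even degrees, so each of them lies on a cycle of length at most $|\gamma|$. A droplet that contains the incoming segment of an edge at $u$ also contains the outgoing one, so it is a union of whole circles. Set
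\[
\Lambda=\sum_{\text{loops }\gamma}g(\gamma),\qquad
\Lambda_L=\sum_{\text{loops }\gamma:\ |\gamma|>L}g(\gamma).
\]

Given a history $X$, let $\Delta$ be the set of segments on which $X$ disagrees with $S$. For either sign of $u$, the drop in the occupation of $u$ at time $t_e$ equals
\[
\Ind{\text{incoming segment}\,\in\,\Delta}-\Ind{\text{outgoing segment}\,\in\,\Delta}.
\]
These drops sum to zero over the unrevealed endpoints of $e$. Hence $\Delta$ has equally many incoming and outgoing segments at each edge. If it has one of each, link them. If it has two of each, link each incoming segment to the outgoing segment at the other endpoint. This splits $\Delta$ into contours, which we call the \emph{contours of $X$}.

Two consequences of this rule will be used. Every hop of $X$ is crossed exactly once by a loop of $X$. Also, if an edge $e$ leaves the node set of a droplet of $X$, then $X$ agrees with $S$ at the other endpoint of $e$ just before and after $t_e$. In particular, distinct droplets of $X$ are not adjacent.

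\begin{lemma}\label{lem:peierls}
We have $Z\le H\le Ze^{\Lambda}$. For any family $\mathcal A$ of contours,
\[
\sum_{X\text{ with a contour in }\mathcal A}|w(X)|\le Ze^{\Lambda}\sum_{\gamma\in\mathcal A}g(\gamma).
\]
\end{lemma}

\begin{proof}
The constant histories give $Z\le H$. By Lemma~\ref{lem:histories}, $|w(X)|/W(S)$ is a product over edges. The factor of $e$ is $1$ if the contours of $X$ meet it zero or two times in total. It is $\kappa_e$ if $e$ is passed, and $\tau\max(1,\kappa_e)$ if $e$ is a hop. Since $\tau\le1\le\max(1,\kappa_e)$,
\[
|w(X)|\le W(S)\prod_{\text{contours }\gamma\text{ of }X}g(\gamma).
\]

Fix a contour $\gamma$ of $X$, and let $D$ be the node set of the droplets of $X$ other than $\gamma$. The product of their weights is the product of $\kappa_e$ over the edges leaving $D$, which is $W(S\triangle D)/W(S)$. The history is determined by $\gamma$, the set $D$ and its other loops. Summing over $D$ gives at most $Z$. Summing over sets of loops gives at most $\prod_{\text{loops}}(1+g)\le e^\Lambda$. This proves the last claim. The same argument with no distinguished contour gives $H\le Ze^\Lambda$.
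\end{proof}

\subsection{Fractional moment bounds}
%========================================
A contour gains a factor $\eps^{-1}$ whenever it passes an edge between the communities. In the first moment of $g$ these gains exactly offset the damping by the revealed nodes, so we work with $\sqrt g$.

\begin{lemma}\label{lem:moments}
Assume \eqref{eq:condition}. There are $C<\infty$ and $\rho<1$ such that, for all large $n$ and all $j\ge1$,
\[
\E\sum_{|\gamma|=j}\sqrt{g(\gamma)}\le Cn\rho^j,
\qquad
\E\sum_{\text{loops},\ |\gamma|=j}\sqrt{g(\gamma)}\le C\rho^j.
\]
In particular, $\Lambda$ is bounded in probability, and $\Lambda_L\to0$ in probability as $L\to\infty$, uniformly in large $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: Poisson edges.} Condition on $(\sigma,\ell)$ and let $\lambda=p/(1-p)$. Give each pair of nodes an independent Poisson process of edges on $\TT$, with rate $\lambda$ within a community and $\eps\lambda$ across. Conditioned on having no multiple edges, this is our graph with its edge times. That event has probability at least $\exp(-n^2\lambda^2/4)$, which is bounded below. So it suffices to prove the bounds for the Poisson multigraph, in which contours are defined in the same way.

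Root a contour at one of its encounters with an edge $e_0$. There are at most four kinds of encounter, according to the endpoints at which the contour arrives and leaves. The total intensity of edges is $O(n)$. By the Mecke formula~\cite[Theorem 4.1]{LP}, each expectation in the lemma is at most $O(n)$ times the largest expected sum over contours with a prescribed encounter, where $e_0$ is added to the Poisson process.

\emph{Step 2: Exploration.} An explorer leaves $e_0$ as prescribed and follows the directed circles at unit speed. When it finds a new edge, it passes if the other endpoint is revealed. Otherwise it tosses a fair coin to pass or cross. It stops when it reaches $e_0$ at the prescribed arrival endpoint. In any other encounter with a known edge, it crosses if that edge was crossed before, and stops if not. Segments are entered only at their starting points, and these rules never use a starting point twice. So the explorer never retraces a segment.

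To a new edge $e$ attach the factor
\[
\begin{cases}
\sqrt{\kappa_e}&\text{if its other endpoint is revealed},\\
2\sqrt{\kappa_e}&\text{if the coin says pass},\\
2\sqrt{\max(1,\kappa_e)}&\text{if the coin says cross}.
\end{cases}
\]
Let $F_i$ be the product of the first $i$ factors, with $F_i=0$ if fewer than $i$ new edges are found. Given the graph, a contour with the prescribed encounter is traced with probability $2^{-s}$, where $s$ is the number of tosses it requires. If it has size $j$ and is traced, then $2^s\sqrt{g(\gamma)}\le\eps^{-1/2}F_{j-1}$. Here $\eps^{-1/2}$ accounts for $e_0$, and we use that edges crossed twice contribute $1\le\max(1,\kappa_e)$ to $g$. So the expected sum of $\sqrt g$ over these contours is at most $\eps^{-1/2}\E F_{j-1}$.

\emph{Step 3: The mean factor.} Given the past, the undiscovered edges form a Poisson process on the triples $(u,v,t)$ for which neither $(u,t)$ nor $(v,t)$ has been visited. Revealed nodes are never visited. At each moment, new edges therefore appear at the following rates, in units of $n\lambda/2$.
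\[
\begin{array}{l|c|c}
\text{other endpoint}&\text{rate}&\text{mean factor}\\\hline
\text{revealed, same community}&\delta&\sqrt\eps\\
\text{revealed, other community}&\eps\delta&1/\sqrt\eps\\
\text{unrevealed, same community}&\le1-\delta&1+\sqrt\eps\\
\text{unrevealed, other community}&\le\eps(1-\delta)&2/\sqrt\eps
\end{array}
\]
If the last two rates equal their upper bounds, the weighted average of the factors is
\[
\rho_0=\frac{2\sqrt\eps+(1-\delta)(1+\sqrt\eps)}{1+\eps}.
\]
Since $\eps\to b/a$, condition \eqref{eq:condition} gives $\rho_0\le\rho_1<1$ for a constant $\rho_1$ and all large $n$. The last two mean factors exceed $1$, so lowering their rates keeps the average at most $\rho_1$. Thus, however much of the graph has been explored, the next factor has conditional mean at most $\rho_1$. Hence $\E F_i\le\rho_1^i$, which proves the first bound.

\emph{Step 4: Loops.} Count both endpoints of $e_0$ as visited nodes. The edges crossed by a loop contain a cycle, so an explorer that traces a loop finds a new edge leading to a node already visited. Call such an edge a collision. Until $j-1$ new edges have been found, at most $j+1$ nodes have been visited. Collisions then make up at most a fraction $2(j+1)/(\delta n)$ of the total rate.

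Multiply the factor of each collision by $1+\beta n/j$. This raises the conditional mean of each factor by at most $8\beta/(\delta\sqrt\eps)$. Fix $\beta>0$ so small that the new mean is at most some $\rho_2<1$. Every loop has gained a factor of at least $\beta n/j$, so
\[
\E\sum_{\text{loops},\ |\gamma|=j}\sqrt{g(\gamma)}\le O(n)\cdot\frac{j}{\beta n}\,\rho_2^{\,j-1}.
\]
This gives the second bound for any $\rho\in(\rho_2,1)$. The claims about $\Lambda$ and $\Lambda_L$ follow from $\sqrt{\sum g}\le\sum\sqrt g$ and Markov's inequality.
\end{proof}

\subsection{Lower bound on the determinant}
%========================================
Short cycles occur with positive probability, so $\det(I+T)/Z$ need not be close to one. The random phases keep it away from zero.

\begin{lemma}\label{lem:det}
Assume \eqref{eq:condition}. Then $H/|\det(I+T)|$ is bounded in probability.
\end{lemma}

\begin{proof}
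By Lemmas~\ref{lem:peierls} and~\ref{lem:moments}, $H/Z$ is bounded in probability. So it suffices to consider $Z/|\det(I+T)|$.

Fix $\eta>0$, and choose $L$ so that $\Lambda_Le^\Lambda\le1/2$ with probability at least $1-\eta$ for all large $n$. Let $E_L$ be the set of edges that lie on cycles of length at most $L$. Its expected size is bounded in $n$, so $|E_L|\le s$ with probability at least $1-\eta$ for some constant $s$. Neither event involves the phases. Assume both, and condition on everything except the phases on $E_L$.

Now $f=\det(I+T)/Z$ is a Laurent polynomial in at most $s$ phases, with all exponents in $\{-1,0,1\}$. Its constant term comes from the histories with no hop in $E_L$. The constant histories contribute $1$. Any other such history has a hop outside $E_L$, and hence a loop of size greater than $L$. By Lemma~\ref{lem:peierls}, these contribute at most $\Lambda_Le^\Lambda$ in modulus. So the constant term of $f$ has modulus at least $1/2$.

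Dividing $f$ by its largest coefficient places it in a compact set of nonzero polynomials that depends only on $s$. Each member of this set vanishes only on a null subset of the torus. By compactness, $\Prob{|f|\le x}\to0$ as $x\to0$, uniformly over the possible $f$. Thus there is $x>0$ with $\Prob{|\det(I+T)|\le xZ}\le3\eta$ for all large $n$.
\end{proof}

\subsection{Comparison with the posterior}
%========================================
Given the observations, the true partition is itself a sample from the posterior. We exchange it with a history on the droplets near $u$.

\begin{lemma}\label{lem:swap}
Under the conditions of Theorem~\ref{th:main},
\[
\max_{J\subset B}\ \frac1H\Bigl|\sum_Xw(X)\Bigl(\Ind{J\subset X(0)}-\Prob{J\subset\C_+\mid A,\ell}\Bigr)\Bigr|\longrightarrow0
\]
in probability.
\end{lemma}

\begin{proof}
\emph{Step 1: The balance constraint.} Let $\mathcal G$ be generated by $A$, $\ell$, $u$, the times and the phases. Let $\mathcal I$ be the set of isolated unrevealed nodes other than $u$, and put $N=|\mathcal I|$. This set is disjoint from $B$. Deleting it divides $Z$, $H$ and the sum in the lemma by $2^N$, so we work on $\U\setminus\mathcal I$ from now on. By \eqref{eq:posterior}, the law of $S^*=\U_+\setminus\mathcal I$ given $\mathcal G$ is
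\[
\nu(S)\ \propto\ W(S)\binom{N}{i(S)},\qquad i(S)=|\U|/2-|S|.
\]
The sum in the lemma equals
\begin{equation}\label{eq:double}
\sum_{X,S}w(X)\,\nu(S)\bigl(\Ind{J\subset X(0)}-\Ind{J\subset S}\bigr).
\end{equation}

\emph{Step 2: An involution.} Fix $L$. Call a pair $(X,S)$ \emph{regular} if, with $S$ as the reference set, every contour of $X$ that visits $B$ is a droplet of size at most $L$. Let $D$ be the node set of these droplets, so that $|D|\le(L+1)|B|$. Map a regular pair to
\[
(X',S')=(X\triangle D,\ S\triangle D).
\]
The set of disagreement is unchanged. The circles of $D$ change direction, which reverses the droplets on $D$ and leaves the other contours as they were. So $(X',S')$ is regular with the same $D$, and the map is an involution.

On $B$, the sets $X(0)$ and $S$ differ exactly at the nodes of $D$. The map therefore exchanges $X(0)\cap B$ with $S\cap B$, and changes the sign of the bracket in \eqref{eq:double}.

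No hop has an endpoint in $D$. An edge that leaves $D$ is counted by exactly one of $\cut(X)$ and $\cut(S)$, and the map moves it to the other count. Every other edge keeps its status in both counts. By \eqref{eq:flip},
\[
w(X')W(S')=w(X)W(S).
\]
So the two terms of an orbit cancel, apart from their binomial coefficients, and fixed points contribute zero. Charge the remainder of each orbit to the member with the larger binomial coefficient. The regular pairs then contribute at most $H\sum_S\nu(S)\zeta(S)$ to the modulus of \eqref{eq:double}, where
\[
\zeta(S)=\max_{|i'-i(S)|\le(L+1)|B|}\left(1-\binom N{i'}\Big/\binom N{i(S)}\right)\in[0,1].
\]

It follows that the quantity in the lemma is at most $\E[\zeta(S^*)+\xi\mid\mathcal G]$, where
\[
\xi=\frac1H\sum_{X:\,(X,S^*)\text{ not regular}}|w(X)|\in[0,1].
\]
It remains to show that $\lim_{L\to\infty}\limsup_{n\to\infty}\E[\zeta(S^*)+\xi]=0$.

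\emph{Step 3: The two errors.} By Chebyshev's inequality, each community has $(1-\delta)e^{-(a+b)/2}n/2+o(n)$ isolated unrevealed nodes with high probability. Hence $N\to\infty$ and $i(S^*)/N\to1/2$ in probability. Since $|B|$ is bounded in probability, $\E\zeta(S^*)\to0$ for each fixed $L$.

By Lemma~\ref{lem:peierls}, $\xi$ is at most $e^\Lambda$ times the total weight of the contours that visit $B$ and are loops or have size greater than $L$. A loop of size at most $L$ that visits $B$ requires a cycle of length at most $L$ within distance $k+L$ of $u$. This has probability $o(1)$.

For the large contours, let $y(v)$ be the sum of $\sqrt{g(\gamma)}$ over the contours of size greater than $L$ that visit $v$. Lemma~\ref{lem:moments} gives
\[
\frac1n\,\E\sum_{v\in\U}y(v)\le C\sum_{j>L}(j+1)\rho^j=:c_L,
\]
and $c_L\to0$ as $L\to\infty$. Let $n_k(v)$ be the number of nodes within distance $k$ of $v$. Its second moment is bounded in $n$. Since $u$ is uniform, the Cauchy--Schwarz inequality gives
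\[
\E\min\Bigl(1,\sum_{v\in B}y(v)\Bigr)
\le\frac1{|\U|}\,\E\sum_{v\in\U}n_k(v)\min(1,y(v))=O(\sqrt{c_L}).
\]
The large contours that visit $B$ have total weight at most $(\sum_{v\in B}y(v))^2$. As $e^\Lambda$ is bounded in probability and $\xi\le1$, we conclude that $\lim_L\limsup_n\E\xi=0$.
\end{proof}

\subsection{Influence of distant labels}
%========================================

\begin{lemma}\label{lem:tree}
Under the conditions of Theorem~\ref{th:classical}, the following holds for all large $a$ and every $k$. There is an event that the root of $\mathcal T$ is \emph{good}, of probability at least $3/4$, which is determined by the observed ball of radius $k$ and the numbers of children at depth $k$. If the root is good and all nodes at depth $k+1$ are revealed with the same label, then the posterior of the root, given the observed ball of radius $k+1$, strictly favors that label.
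\end{lemma}

\begin{proof}
Take logarithms to base $a/b$ in \eqref{eq:bp}. A child with log-likelihood ratio $x$ contributes $\varphi(x)$ to its parent, where $\varphi$ is odd and increasing, depends only on $b/a$, and has $\varphi(\pm\infty)=\pm1$. A revealed child contributes its label.

Put $d=(a+b)/2$ and $\theta=(a-b)/(a+b)$. The assumption on $\delta$ says that $1-\delta>\delta\theta$. Choose $\eta\in(0,1/4)$ and $h>0$ such that
\[
c:=(1-\delta)\bigl((1-\eta)^2-\eta\bigr)-\delta\theta>0,\qquad\varphi(h)\ge1-\eta.
\]
Call an unrevealed node at depth $k$ good if it has at least $h$ children. Call an unrevealed node at a smaller depth good if
\begin{equation}\label{eq:good}
(1-\eta)N_1-N_2-|V|\ge h.
\end{equation}
Here $N_1$ counts its good children, $N_2$ counts its other unrevealed children, and $V$ is the sum of the labels of its revealed children. Suppose that all nodes at depth $k+1$ are revealed with label $s$. By induction toward the root, every good node then has a log-likelihood ratio $x$ with $sx\ge h$.

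It remains to bound the probability. Suppose that each unrevealed child is good with probability at least $1-\eta$. By symmetry this probability does not depend on its label. The variables $N_1$, $N_2$ and $V$ have variance at most $d$, and $|\E V|=\delta\theta d$ given the label of the parent. So the left side of \eqref{eq:good} is at least $cd/2$ with probability $1-O(1/d)$, by Chebyshev's inequality. For large $d$, the parent is therefore good with probability at least $1-\eta$. The same bound holds at depth $k$, and the required size of $d$ does not depend on $k$. The lemma follows by induction.
\end{proof}

\section{Discussion}\label{sec:discussion}
%========================================
Under \eqref{eq:condition}, the proposal of~\cite{FN} to encode labels as absorbing states leads to a single-step method that is Bayes optimal at bounded degree, once probabilities are replaced by amplitudes. The method uses the parameter $\eps$, which is asymptotically $b/a$. We do not claim that it is faster than BP. Theorem~\ref{th:classical} shows that in part of this range the optimal decision depends on arbitrarily distant labels too strongly for any finitary rule. That theorem makes no claim about principal eigenvectors, including the quasi-stationary estimator of~\cite{FN}, since these need not be finitary.

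The main limitation is the condition on $\delta$. The threshold $\delta_*$ is about $0.09$ for $a/b=1000$ and about $0.26$ for $a/b=100$, but it is $5/6$ for $a/b=4$. So Theorem~\ref{th:main} does not cover the experiment in~\cite{FN}, where $a=4$, $b=1$ and $\delta=0.1$. Our bounds on loops ignore cancellation between their phases, and we do not expect $\delta_*$ to be sharp.

We do expect some restriction to be necessary for this matrix. The true partition cuts about $bn/4$ edges, while labeling every unrevealed node $+$ cuts about $\delta((1-\delta)a+b)n/4$ edges. The second number is smaller when $\delta<b/a$. The posterior excludes this competitor through the balance constraint in \eqref{eq:posterior}, but $\det(I+T)$ does not. This suggests that the method fails for $\delta<b/a$ at large degree, although we have not proved it. It remains open to locate the true threshold, to find a matrix of comparable simplicity that is optimal for every $\delta>0$, and to treat more than two communities.

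\end{document}
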